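# MaxCut Guarantees from the Nearest Correlation Matrix to an Inexact Semidefinite Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An inexact method for the semidefinite relaxation of MaxCut may return an indefinite matrix, which must be repaired before it is rounded. We determine what happens when it is replaced by the nearest correlation matrix. Assume the edge weights are nonnegative, and the $n\times n$ matrix has unit diagonal, smallest eigenvalue at least $-\epsilon\ge-1$, and value at least the semidefinite optimum. For $n\ge10$, the worst-case fraction of the optimum retained by the projection is $1-\Theta(n\epsilon)$ when $n\epsilon\le1$. It is $\Theta((n\epsilon)^{-1/2})$ when $n\epsilon\ge1$ and $n\epsilon^2$ is below a small constant, and it is zero when $n\epsilon^2\ge176$. On regular graphs, by contrast, the fraction is at least $1-3\epsilon$, and a degree-weighted projection achieves this on every graph. We also show that an arbitrarily small negative eigenvalue in a large enough matrix can make the projection replace any given valid block of correlations by any other.

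*Key words:* semidefinite programming, approximation algorithms, MaxCut, nearest correlation matrix, alternating projections

## 1. Introduction

The algorithm of Goemans and Williamson [1] for MaxCut rounds a correlation matrix, that is, a positive semidefinite matrix with unit diagonal. Cutting plane methods and other large-scale solvers relax semidefiniteness, so their output has to be repaired first. Lee and Mitchell [2] do this by shrinking the matrix towards the identity, and they bound the loss in terms of the most negative eigenvalue. In [2, §5.2] they also consider projecting onto the correlation matrices, but set this aside because of its cost. In this paper, we ask what guarantee the projection would give if that cost were paid.

Take a graph on $n$ vertices with edge weights $w_{ij}\ge0$, total weight $W=\sum_{i<j}w_{ij}>0$, and degrees $w_i=\sum_jw_{ij}$. Let $C$ be one quarter of its Laplacian, so that
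$$C\bullet X=\tfrac12\sum_{i<j}w_{ij}(1-X_{ij})$$
for symmetric $X$ with unit diagonal. Let $\mathcal E_n$ be the set of $n\times n$ correlation matrices. The semidefinite relaxation is
$$Z_{SDP}=\max\{C\bullet X: X\in\mathcal E_n\},\tag{1}$$
and $W/2\le Z_{SDP}\le W$. Hyperplane rounding turns any $Y\in\mathcal E_n$ into a cut of expected value at least $0.878\,C\bullet Y$ [1]. The weaker relaxations in [2] have the form
$$\max\{C\bullet X: X_{ii}=1\ \ \forall i,\ X\in T_n\},\tag{2}$$
where the convex cone $T_n$ contains the semidefinite cone.

Throughout, $0<\epsilon\le1$. We call a symmetric matrix $\hat X$ an **$\epsilon$-relaxed optimum** if
$$\hat X_{ii}=1\ \ \forall i,\qquad\lambda_{\min}(\hat X)\ge-\epsilon,\qquad C\bullet\hat X\ge Z_{SDP}.$$
Every optimal solution of (2) satisfies the first and third conditions. For an $\epsilon$-relaxed optimum, the argument of [2, Theorem 2] shows that
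$$\bar X=(\hat X+\epsilon I)/(1+\epsilon)\in\mathcal E_n\tag{3}$$
has value at least $(1-\epsilon/2)Z_{SDP}$, whatever the dimension.

Let $\Pi(\hat X)$ be the correlation matrix nearest to $\hat X$ in the Frobenius norm. Define
$$r(n,\epsilon)=\inf\frac{C\bullet\Pi(\hat X)}{Z_{SDP}},$$
where the infimum is over all graphs on $n$ vertices with nonnegative weights and all their $\epsilon$-relaxed optima. Although $\Pi(\hat X)$ is at least as close to $\hat X$ as $\bar X$ is, its guarantee is much worse. We prove that for $n\ge10$,
$$r(n,\epsilon)=\begin{cases}1-\Theta(n\epsilon)&\text{if }n\epsilon\le1,\\ \Theta\big((n\epsilon)^{-1/2}\big)&\text{if }n\epsilon\ge1\text{ and }n\epsilon^2\le10^{-6},\\ 0&\text{if }n\epsilon^2\ge176.\end{cases}\tag{4}$$
The failure requires uneven degrees. If $\kappa$ is the ratio of the largest degree to the average degree, then the projection retains at least the fraction $1-(2\kappa+1)\epsilon$.

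The nearest correlation matrix was characterized by Higham [3], also for weighted norms, and dual methods for computing it appear in [4, 5]. Shrinking is studied in [6]. Higham and Strabić [7] bound the Frobenius distance $\|\hat X-\Pi(\hat X)\|_F$, and Hansen [8] bounds the average squared error per entry under bounded independent noise. Such estimates aggregate over all entries, whereas a graph may depend on only a few of them. Zusmanovich [9] gives a heuristic explanation for the small changes made by clipping eigenvalues and rescaling. Goulart et al. [10] note that projection onto the semidefinite cone can expand distances in the spectral and trace norms. We know of no earlier analysis of the MaxCut guarantee of $\Pi$.

In §2 we show that projection moves a factor of the matrix only a little in mean square. The performance guarantees are derived in §3. Instances showing that (4) has the right order are constructed in §4. In §5 we consider the sequential projection method of [2, Example 1].

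## 2. The Nearest Correlation Matrix

We write $X=X_+-X_-$ for the spectral decomposition of a symmetric matrix, so $X_\pm\succeq0$ and $X_+X_-=0$. To handle weights later, we define $\Pi(X)$ for any symmetric $X$ with positive diagonal: it is the nearest positive semidefinite matrix with the same diagonal as $X$. The following characterization is standard.

**Lemma 1.** [3, 4] *Let $X$ and $Y$ be symmetric with the same positive diagonal. Then $Y=\Pi(X)$ if and only if $Y=(X-D)_+$ for some diagonal matrix $D$. Any such $D$ is positive semidefinite.*

PROOF. The projection problem is strictly feasible. Its optimality conditions are $X-D=Y-N$ with $D$ diagonal, $Y,N\succeq0$ and $YN=0$. Comparing diagonals gives $D_{ii}=N_{ii}\ge0$. □

The next theorem is the source of our dimension-free guarantees.

**Theorem 2.** *Let $X$ be symmetric with positive diagonal, and let $V$ be an $n\times n$ matrix with $VV^T\succeq X$. Then $\Pi(X)=UU^T$ for some $U$ satisfying*
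$$\|U-V\|_F^2\le\operatorname{tr}(VV^T-X).$$

PROOF. Let $Y=\Pi(X)=(X-D)_+$. Since $D\succeq0$,
$$Y^{1/2}VV^TY^{1/2}\succeq Y^{1/2}(X-D)Y^{1/2}=Y^2.$$
Hence the singular values of $Y^{1/2}V$ sum to at least $\operatorname{tr}Y$. By the singular value decomposition, there is an orthogonal $Q$ with $\operatorname{tr}(Q^TY^{1/2}V)\ge\operatorname{tr}Y$. For $U=Y^{1/2}Q$ we obtain
$$\|U-V\|_F^2=\operatorname{tr}Y+\operatorname{tr}VV^T-2\operatorname{tr}U^TV\le\operatorname{tr}VV^T-\operatorname{tr}Y,$$
and $\operatorname{tr}Y=\operatorname{tr}X$. □

The least distance between factors is the Bures–Wasserstein distance, and the last step of the proof is the usual formula for it [11]. The bound would be classical if $VV^T\succeq\Pi(X)$. The proof uses this inequality only on the range of $\Pi(X)$, where the sign of $D$ supplies it.

We also need an upper bound on the multipliers.

**Lemma 3.** *Let $X$ be symmetric with unit diagonal, and assume $G=X+\epsilon I\succeq0$. Then $\Pi(X)=(G-D)_+$ for a diagonal $D$ with $0\preceq D\preceq\epsilon\lambda_{\max}(G)I$.*

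PROOF. Lemma 1 gives such a representation with $D\succeq0$. Let $\lambda=\lambda_{\max}(G)$, and let $d=D_{ii}$ be the largest entry of $D$. The spectrum of $G-D$ lies in $[-d,\lambda]$, and on this interval $\max\{x,0\}\le\lambda(x+d)/(\lambda+d)$. Therefore
$$1=\Pi(X)_{ii}\le\frac{\lambda}{\lambda+d}(G-D+dI)_{ii}=\frac{\lambda(1+\epsilon)}{\lambda+d},$$
so $d\le\epsilon\lambda$. □

## 3. Performance Guarantees for MaxCut

We measure the loss with an optimal dual slack matrix. Let $\Omega_w=\operatorname{Diag}(w_1,\dots,w_n)$.

**Lemma 4.** *There is a matrix $S$ with $S_{ij}=w_{ij}/4$ for $i\ne j$ such that*
$$0\preceq S\preceq\tfrac12\Omega_w,\qquad\operatorname{tr}S=Z_{SDP}-\tfrac12W,$$
*and $S\bullet X=Z_{SDP}-C\bullet X$ for every symmetric $X$ with unit diagonal.*

PROOF. Let $X^*$ be optimal in (1), and let $S=\operatorname{Diag}(y)-C\succeq0$ be optimal in its dual. Strong duality gives the formula for $S\bullet X$, and taking $X=I$ gives the trace. From $SX^*=0$ we have $S_{ii}=-\frac14\sum_jw_{ij}X^*_{ij}\le w_i/4$. Thus $\frac12\Omega_w-S$ is diagonally dominant with nonnegative diagonal. □

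In particular, any $\hat X$ with unit diagonal and value exactly $Z_{SDP}$ is optimal in (2) for the cone $T_n=\{X:S\bullet X\ge0\}$. The instances in Theorems 9 and 10 are of this kind.

### 3.1. A guarantee in terms of the degrees

For a positive diagonal matrix $\Omega$, let $\Pi_\Omega(\hat X)$ minimize $\|\Omega^{1/2}(Y-\hat X)\Omega^{1/2}\|_F$ over $Y\in\mathcal E_n$. Put
$$\kappa_\Omega=\frac{\operatorname{tr}\Omega}{2W}\max_i\frac{w_i}{\Omega_{ii}},\qquad\bar\epsilon_\Omega=\frac{\operatorname{tr}(\Omega^{1/2}\hat X\Omega^{1/2})_-}{\operatorname{tr}\Omega}.$$

**Theorem 5.** *Let $\hat X$ be an $\epsilon$-relaxed optimum for a graph with nonnegative weights. Then*
$$\frac{C\bullet\Pi_\Omega(\hat X)}{Z_{SDP}}\ge1-\min\{(2\kappa_\Omega+1)\epsilon,\ 8\kappa_\Omega\bar\epsilon_\Omega\}.$$

PROOF. Scale so that $\operatorname{tr}\Omega=1$. Let $X'=\Omega^{1/2}\hat X\Omega^{1/2}$ and $S'=\Omega^{-1/2}S\Omega^{-1/2}$. By Lemma 4, $0\preceq S'\preceq\kappa_\Omega WI$ and $S'\bullet X'\le0$. The loss is
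$$\ell:=Z_{SDP}-C\bullet\Pi_\Omega(\hat X)=S'\bullet\Pi(X').$$
Take any $E\succeq0$ with $X'+E=VV^T\succeq0$, and take $U$ from Theorem 2. Then
$$\sqrt\ell=\|S'^{1/2}U\|_F\le\|S'^{1/2}V\|_F+\|S'^{1/2}(U-V)\|_F\le\sqrt{S'\bullet E}+\sqrt{\kappa_\Omega W\operatorname{tr}E}.$$
With $E=\epsilon\Omega$, the Cauchy–Schwarz inequality gives
$$\ell\le\epsilon\Big(\sqrt{Z_{SDP}-W/2}+\sqrt{2\kappa_\Omega}\sqrt{W/2}\Big)^2\le(2\kappa_\Omega+1)\epsilon Z_{SDP}.$$
With $E=X'_-$ we get $\ell\le4\kappa_\Omega W\bar\epsilon_\Omega\le8\kappa_\Omega\bar\epsilon_\Omega Z_{SDP}$. □

The ordinary projection has $\kappa_I=\kappa\le n/2$. On a regular graph, projecting and rounding therefore has ratio at least $0.878(1-3\epsilon)$. The same ratio holds on any graph if we discard the isolated vertices and take $\Omega=\Omega_w$, since then $\kappa_\Omega=1$. The Goemans–Williamson ratio is the limit as $\epsilon\to0$.

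The second bound in Theorem 5 depends on an average of the negative eigenvalues, so it can be much stronger than the bound for (3). It also holds if one clips the negative eigenvalues of $X'$ and rescales, since rescaling the rows of a factor of $X'_+$ moves it by at most $(\operatorname{tr}X'_-)^{1/2}$.

### 3.2. A guarantee for larger eigenvalues

On an arbitrary graph, Theorem 5 may say nothing about $\Pi$ once $n\epsilon\ge1$. A positive guarantee nevertheless persists until $n\epsilon^2$ is of order one.

**Theorem 6.** *Let $\hat X$ be an $\epsilon$-relaxed optimum for a graph with nonnegative weights, and let $K=\max\{1,2n\epsilon\}$. Then*
$$C\bullet\Pi(\hat X)\ge\frac W{64}\left(\frac1{312\sqrt K}-\sqrt\epsilon\right).$$

The idea is that vertices which are close after the projection must have been on one side of a hyperplane before it, with a margin. Optimality prevents this from happening to whole neighborhoods.

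PROOF. Write $G=\hat X+\epsilon I=VV^T$. The rows $v_j$ of $V$ have norm at most $\sqrt2$, and $\lambda_{\max}(G)\le2n$. By Lemma 3, $Y=\Pi(\hat X)=(G-D)_+$ with $0\preceq D\preceq KI$. Write $Y=UU^T$, where $M=U^TU$ is the diagonal matrix of the positive eigenvalues $\mu_a$ of $Y$. The rows $u_j$ of $U$ are unit vectors, and $GU=UM+DU$. Consequently, for any $x$ the vector $z=V^TUM^{-1}x$ satisfies
$$v_j^Tz=\sum_a\Big(1+\frac{D_{jj}}{\mu_a}\Big)u_{ja}x_a,\qquad\|z\|^2\le\sum_a\Big(1+\frac K{\mu_a}\Big)x_a^2.\tag{5}$$

*Choosing a hyperplane.* Let $k^*$ be the least integer with $2^{k^*-1}\ge K$. Divide $[\frac12,\infty)$ into the bands $[2^{k-1},2^k)$ for $0\le k<k^*$ and a last band $[2^{k^*-1},\infty)$.

Fix a vertex $i$. Since $UM^{-1}U^T$ is an orthogonal projector, $\sum_au_{ia}^2/\mu_a\le1$. Thus the coordinates with $\mu_a<\frac12$ carry at most half of $\|u_i\|^2$. Now $\sum_{k\ge0}2^{-k/3}/10<\frac12$, so for some band $k$ the restriction $x$ of $u_i$ to that band has norm $q$ with $q^2\ge2^{-k/3}/10$.

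Use this $x$ in (5), and put $\mu=2^{k-1}\le2K$ and $\zeta=q\sqrt{3K/\mu}$. Then
$$\|z\|\le\zeta,\qquad q^2\le\zeta,\qquad\frac{q^4}\zeta=\sqrt{\frac{q^6\mu}{3K}}\ge\frac1{\sqrt{6000K}}\ge\frac1{78\sqrt K}.\tag{6}$$

*The margin.* For each $j$, the factors $1+D_{jj}/\mu_a$ on the band lie in an interval $[\varphi,2\varphi]$ with $\varphi\ge1$. If $\|u_i-u_j\|\le q/4$, then (5) gives
$$v_j^Tz\ge\varphi q^2-2\varphi q\|u_i-u_j\|\ge q^2/2.$$
Otherwise we use $v_j^Tz\ge-\sqrt2\,\zeta\ge q^2/2-2\zeta$. In both cases
$$v_j^Tz\ge\frac{q^2}2-\frac{32\zeta}{q^2}\|u_i-u_j\|^2.$$
Multiply by $S_{ij}q^2/\zeta\ge0$ and sum over $j$. With $b_i=\sum_jS_{ij}v_j$, it follows from (6) and $q\le1$ that
$$\|b_i\|+8\sum_jw_{ij}\|u_i-u_j\|^2\ge\frac{q^4w_i}{8\zeta}\ge\frac{w_i}{624\sqrt K}.\tag{7}$$

*Summing over the vertices.* Choose a matrix $R$ with unit rows such that $\sum_i\|b_i\|=\operatorname{tr}(R^TSV)$. By Lemma 4, $S\bullet RR^T\le W$ and $S\bullet G\le\epsilon\operatorname{tr}S\le\epsilon W$. The Cauchy–Schwarz inequality then gives $\sum_i\|b_i\|\le W\sqrt\epsilon$. Also $\sum_{i,j}w_{ij}\|u_i-u_j\|^2=8\,C\bullet Y$. Summing (7) over $i$ yields
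$$W\sqrt\epsilon+64\,C\bullet Y\ge\frac W{312\sqrt K}.\qquad\square$$

## 4. Instances on which Projection Fails

### 4.1. Removing diagonal constraints

Our constructions begin with a small matrix in which some coordinates have no diagonal constraint and carry a multiplier $d$ of our choosing. Each such coordinate can be simulated by about $2d/\epsilon$ ordinary ones.

**Lemma 7.** *Let $\tilde G\succeq0$ have order $m+k$, and let $\tilde D$ be diagonal with its last $k$ diagonal entries equal to $d\ge0$. Put $\tilde Y=(\tilde G-\tilde D)_+$, and assume $\tilde G_{ii}\le1+\epsilon$ and $\tilde Y_{ii}=1$ for $i\le m$. Let $p$ be a positive even integer with $p\ge2d/\epsilon$ and $p\ge\tilde Y_{aa}$ for all $a>m$.*

*Then for every $n\ge m+kp$ there is a symmetric $n\times n$ matrix $\hat X$ with unit diagonal and $\lambda_{\min}(\hat X)\ge-\epsilon$ such that*
$$\hat X_{ij}=\tilde G_{ij}\quad\text{and}\quad\Pi(\hat X)_{ij}=\tilde Y_{ij}\qquad(i<j\le m).$$

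PROOF. By Lemma 1 we can pad with an identity block, so assume $n=m+kp$. Replace each coordinate $a>m$ by a group of $p$ coordinates. Let $f_a$ and $\xi_a$ be supported on this group, with all entries of $f_a$ there equal to $p^{-1/2}$, and with $\xi_a$ equal to $p^{-1/2}$ on half of the group and $-p^{-1/2}$ on the other half. Let $J$ be the isometry that fixes $e_1,\dots,e_m$ and sends $e_a$ to $\xi_a$. Define
$$Y=J\tilde YJ^T+\sum_{a>m}(p-\tilde Y_{aa})f_af_a^T,\qquad G=J\tilde GJ^T+\sum_{a>m}(p-\tilde Y_{aa}+d)f_af_a^T.$$
Let the diagonal matrix $D$ agree with $\tilde D$ on the first $m$ coordinates and equal $d$ on the groups.

The matrix $G-D$ acts as $\tilde G-\tilde D$ on the range of $J$, as $p-\tilde Y_{aa}\ge0$ on $f_a$, and as $-d$ on the remaining directions. Hence $(G-D)_+=Y$, and $Y$ has unit diagonal. Since $\tilde Y\succeq\tilde G-\tilde D$, the diagonal entries of $G$ on group $a$ are
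$$1+\frac{d+\tilde G_{aa}-\tilde Y_{aa}}p\le1+\frac{2d}p\le1+\epsilon.$$
Let $\hat X$ be $G$ with its diagonal entries reset to one. Then $\hat X\succeq-\epsilon I$, and $\Pi(\hat X)=Y$ by Lemma 1. □

### 4.2. Replacing one block by another

**Theorem 8.** *Let $A,B\in\mathcal E_m$ with $m\ge2$, and let $\eta=\epsilon+\lambda_{\min}(A)$. For every $n\ge22m^3/(\epsilon\eta)$ there is a symmetric $n\times n$ matrix $\hat X$ with unit diagonal and $\lambda_{\min}(\hat X)\ge-\epsilon$ whose leading $m\times m$ block is $A$, while the leading block of $\Pi(\hat X)$ is $B$.*

PROOF. Let $R=B^{1/2}$ and $H=B-A+mI$, so $\|R\|_2\le\sqrt m$ and $0\preceq H\preceq2mI$. The positive semidefinite matrices
$$\tilde Y=\begin{pmatrix}R\\ \sqrt m\,I\end{pmatrix}\begin{pmatrix}R\\ \sqrt m\,I\end{pmatrix}^T,\qquad\tilde N=\begin{pmatrix}I\\-R/\sqrt m\end{pmatrix}H\begin{pmatrix}I\\-R/\sqrt m\end{pmatrix}^T$$
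satisfy $\tilde Y\tilde N=0$. Take $d=10m^2/\eta$ and $\tilde D=(m+\epsilon)I\oplus dI$, and set
$$\tilde G=\tilde Y-\tilde N+\tilde D=\begin{pmatrix}A+\epsilon I&F\\F^T&(d+m)I-RHR/m\end{pmatrix},\qquad F=\sqrt m\,R+\frac{HR}{\sqrt m}.$$
Then $(\tilde G-\tilde D)_+=\tilde Y$. We have $A+\epsilon I\succeq\eta I$ and $\|F\|_2\le3m$. The lower right block is at least $(d-m)I$, and $d-m\ge9m^2/\eta$ because $\eta\le2\le m$. A Schur complement argument gives $\tilde G\succeq0$.

Apply Lemma 7 with $k=m$, taking $p$ to be the least even integer that is at least $20m^2/(\epsilon\eta)$. Then $p\ge m$, and
$$m+mp\le\frac{20m^3}{\epsilon\eta}+3m\le\frac{22m^3}{\epsilon\eta}.\qquad\square$$

The dependence on $\epsilon$ cannot be improved. By (3), $\hat X-\bar X=\epsilon(\bar X-I)$, so
$$\|\hat X-\Pi(\hat X)\|_F\le\|\hat X-\bar X\|_F\le n\epsilon.\tag{8}$$
Thus $n\ge\|A-B\|_F/\epsilon$ is necessary, which matches the theorem for fixed nonsingular $A$ and $B\ne A$. For $m=2$ with $A_{12}=-1$ and $B_{12}=1$, Theorem 6 applied to a single edge shows that $n=\Omega(\epsilon^{-2})$ is necessary.

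**Remark.** Some entries of $\hat X$ may exceed one, by at most $\epsilon$. For fixed $m$ and small $\epsilon$, this can be avoided at the cost of a larger constant in Theorem 8. Index each group in Lemma 7 by $(\mathbb Z/\ell)^5$, with $\ell\ge4$ even and $p=\ell^5$, and put
$$\xi_x=\frac{(-1)^{x_1}}{\sqrt p},\qquad\Phi_{xy}=\frac1{11}\Big(1+2\sum_{j=1}^5\cos\frac{2\pi(x_j-y_j)}\ell\Big).$$
Then $11\Phi/p$ is an orthogonal projector annihilating $\xi$, and $|\Phi_{xy}|\le1-\ell^{-2}$ for $x\neq y$. Replace the terms involving $f_a$ by $(1-\tilde Y_{aa}/p)\Phi$ in $Y$ and by $(1-\tilde Y_{aa}/p+11d/p)\Phi$ in $G$. The proof goes through if $p\ge\max\{12d/\epsilon,4m\}$. If also $\ell^2\le1/(2\epsilon)$, all entries of $\hat X$ lie in $[-1,1]$. These conditions are compatible, because $p=O(\epsilon^{-2})$ gives $\ell^2=O(\epsilon^{-4/5})$.

### 4.3. The worst-case ratio

We can now prove (4). The constants have not been optimized.

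**Theorem 9.** *Let $n\ge10$, $0<\epsilon\le1$ and $c=10^{-6}$.*

1. *If $n\epsilon\le1$, then $c\,n\epsilon\le1-r(n,\epsilon)\le(n+1)\epsilon$.*
2. *If $n\epsilon\ge1$ and $n\epsilon^2\le c$, then $c/\sqrt{n\epsilon}\le r(n,\epsilon)\le56/\sqrt{n\epsilon}$.*
3. *If $n\epsilon^2\ge176$, then $r(n,\epsilon)=0$.*

PROOF. The upper bound in part 1 is Theorem 5 with $\kappa\le n/2$. For the lower bound in part 2, Theorem 6 and $Z_{SDP}\le W$ give
$$r(n,\epsilon)\ge\frac1{64\sqrt{n\epsilon}}\Big(\frac1{442}-\sqrt{n\epsilon^2}\Big)\ge\frac c{\sqrt{n\epsilon}}.$$
For part 3, take the graph whose only edge is $\{1,2\}$, and apply Theorem 8 with $m=2$, $A_{12}=-1$ and $B_{12}=1$.

The two remaining bounds use one family of graphs. Given $a,b\in(0,1]$, let $s=(b,b,a,a,0,\dots,0)^T$ and $w_{ij}=s_is_j$ for $i\ne j$. For $X$ with unit diagonal,
$$C\bullet X=(a+b)^2-\tfrac14s^TXs.$$
So $Z_{SDP}=(a+b)^2$, and a cut separating $\{1,3\}$ from $\{2,4\}$ attains this value. Let $\Gamma(\alpha,\beta,\gamma)$ be the Gram matrix of the five vectors
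$$(\pm\sqrt{1-\alpha^2},0,\alpha),\qquad(0,\pm\sqrt{1-\beta^2},-\beta),\qquad(0,0,\gamma).$$
Its leading $4\times4$ block has objective value
$$(a+b)^2-(b\alpha-a\beta)^2,\tag{9}$$
which is optimal when $\alpha=a$ and $\beta=b$.

We apply Lemma 7 with $m=4$, $k=1$ and
$$\tilde G=\Gamma(a,b,g),\qquad\tilde Y=\Gamma(\alpha,\beta,\gamma),\qquad\tilde D=\operatorname{Diag}(t_1,t_1,t_2,t_2,d)\succeq0.$$
Use the orthonormal basis
$$\frac{e_1-e_2}{\sqrt2},\quad\frac{e_3-e_4}{\sqrt2},\quad\frac{e_1+e_2}{\sqrt2},\quad-\frac{e_3+e_4}{\sqrt2},\quad e_5.$$
In it, $\tilde D$ remains diagonal and $\tilde Y=\operatorname{Diag}(2-2\alpha^2,2-2\beta^2)\oplus xx^T$ with $x=(\sqrt2\alpha,\sqrt2\beta,\gamma)^T$. The matrix $\tilde G$ has the same form. A rank one matrix minus a positive semidefinite matrix has at most one positive eigenvalue. On the last block it therefore suffices that $x$ be an eigenvector of $\tilde G-\tilde D$ with eigenvalue $\|x\|^2$.

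Put $\lambda=2\alpha^2+2\beta^2+\gamma^2$ and $\omega=2a\alpha+2b\beta+g\gamma$. Then $(\tilde G-\tilde D)_+=\tilde Y$ holds provided that
$$\begin{gathered}\omega a=(\lambda+t_1)\alpha,\qquad\omega b=(\lambda+t_2)\beta,\qquad\omega g=(\lambda+d)\gamma,\\2-2\alpha^2=\max\{0,2-2a^2-t_1\},\qquad2-2\beta^2=\max\{0,2-2b^2-t_2\}.\end{gathered}\tag{10}$$
Let $p$ be the largest even integer not exceeding $n-4$, so $p\ge n/2$.

For part 1, let $\tau=p\epsilon/28960$ and take
$$\begin{gathered}a=\sqrt{6\tau},\quad b=\sqrt{\tau/3},\quad\alpha=2a,\quad\beta=3b,\quad\gamma=\sqrt{2\tau},\quad g=79\gamma,\\t_1=36\tau,\quad t_2=16\tau/3,\quad d=14480\tau.\end{gathered}$$
Here $\alpha,\beta,\gamma\le1$, $\lambda=56\tau$ and $\omega=184\tau$. The equations (10) hold, and $p=2d/\epsilon$. By (9), the relative loss is
$$\frac{a^2b^2}{(a+b)^2}\ge\frac\tau5\ge c\,n\epsilon.$$

For part 2, let $a=\sqrt{98/(p\epsilon)}\le14/\sqrt{n\epsilon}$. We may assume $a\le1$, since otherwise the claimed bound exceeds one. Take
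$$b=\alpha=\beta=\gamma=1,\quad g=\frac7a-2a-2,\quad t_1=2,\quad t_2=\frac7a-5,\quad d=\frac{7g}a-5.$$
Here $\lambda=5$ and $\omega=7/a$. The equations (10) hold, and $0\le d\le49/a^2=p\epsilon/2$. By (9), the ratio is $4a/(1+a)^2\le56/\sqrt{n\epsilon}$. □

In the instances for parts 2 and 3, the maximum cut equals $Z_{SDP}$, and $\Pi(\hat X)$ is already a cut matrix on the vertices that carry edges. Those two parts therefore also describe the worst-case approximation ratio of the rounded cut, up to the factor $0.878$. In part 3 the rounding cuts no edge at all, while shrinking the same matrix gives ratio at least $0.878(1-\epsilon/2)$. Part 1 shows that the linear dependence on $\kappa$ in Theorem 5 is necessary.

The isolated vertices in these instances are not essential. Replacing $\hat X$ by $(1+t)\hat X-tI$ for small $t>0$ makes its value strictly greater than $Z_{SDP}$. We can then give every pair of vertices a sufficiently small positive weight. Since $\Pi$ is continuous, both $\epsilon$ and the ratio change by arbitrarily little.

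## 5. Sequential Projection

The sequential method starts from $X^0=\hat X$ and obtains $X^{t+1}$ by resetting the diagonal entries of $(X^t)_+$ to one. It converges to some $X^\infty\in\mathcal E_n$ [12], which need not be $\Pi(\hat X)$. Lee and Mitchell [2, Example 1] showed that every iterate can be indefinite. We show that reaching the limit does not restore the guarantee.

**Theorem 10.** *For a graph with nonnegative weights, every $\epsilon$-relaxed optimum gives $C\bullet X^\infty\ge(1-2n\epsilon)Z_{SDP}$. If $n\epsilon^2\ge220$, the graph on $n$ vertices with a single edge has an $\epsilon$-relaxed optimum for which $C\bullet X^\infty=0$.*

PROOF. Neither projection increases the distance to $\bar X$, so $\|X^\infty-\hat X\|_F\le2n\epsilon$ by (8). The objective value changes by at most $n\epsilon W\le2n\epsilon Z_{SDP}$.

For the second claim, let $p$ be the least even integer that is at least $216/\epsilon^2$. After padding with an identity block, we may assume $n=p+2$. Let $u=(e_1-e_2)/\sqrt2$ and $h=(e_1+e_2)/\sqrt2$. Define $f$ and $\xi$ on the last $p$ coordinates as in Lemma 7. Consider matrices
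$$G_t=\sigma_tuu^T+(x_th+y_t\xi)(x_th+y_t\xi)^T+\rho_tff^T,\tag{11}$$
starting from $\sigma_0=2+\epsilon$, $x_0=\sqrt\epsilon$, $y_0=\sqrt{\epsilon p/2}$ and $\rho_0=p+y_0^2$. The matrix $\hat X=G_0-\epsilon I$ has unit diagonal and $\hat X_{12}=-1$, so it is an $\epsilon$-relaxed optimum for the edge $\{1,2\}$.

Let $G_{t+1}=(X^t)_+$, so that $X^t=G_t-D_t$ with $D_t$ diagonal. The matrix $D_{t+1}$ is the diagonal part of $(X^t)_-$, so $0\preceq D_t\preceq\epsilon I$ by induction. Also by induction, $G_t$ has the form (11), and $D_t$ equals $\eta_t$ on the first two coordinates and $\delta_t$ on the others, where
$$\sigma_t+x_t^2=2(1+\eta_t),\qquad\rho_t+y_t^2=p(1+\delta_t).$$
With $z_t=(x_t,y_t)^T$, one step of the method is
$$\begin{gathered}\sigma_{t+1}=\max\{0,\sigma_t-\eta_t\},\qquad\rho_{t+1}=\max\{0,\rho_t-\delta_t\},\\z_{t+1}z_{t+1}^T=z_tz_t^T-\operatorname{Diag}(\eta_t,\delta_t)+N_t,\end{gathered}$$
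where $N_t\succeq0$, $N_tz_{t+1}=0$ and $\|z_{t+1}\|\le\|z_t\|$. Since $G_t\to X^\infty$, we have $z_tz_t^T\to zz^T$ for some $z=(x,y)^T$ with $x^2\le2$.

Suppose $\sigma_t>0$ for all $t$. Then $\sum_t\eta_t\le2+\epsilon$. Since $y_t^2\le\|z_0\|^2<p$, every $\rho_t$ is positive, and so
$$\sum_t\delta_t=\rho_0-(p-y^2)=y_0^2+y^2.$$
Summing the recursion shows that $N=\sum_tN_t\succeq0$ satisfies
$$N_{11}\le4,\qquad N_{22}=2y^2,\qquad N_{12}=xy-x_0y_0.$$
It follows that $x_0y_0\le|xy|+\sqrt{N_{11}N_{22}}\le3\sqrt2\,|y|$. As $x_0^2y_0^2\ge108$, we get $y^2\ge6$, so $N_{22}\ge12$.

On the other hand, $x_t^2\le4$, and hence $y_t^2\ge\|z\|^2-4\ge2$. The equation $N_tz_{t+1}=0$ gives $(N_t)_{22}\,y_{t+1}^2=(N_t)_{11}\,x_{t+1}^2$. Therefore $N_{22}\le2N_{11}\le8$, a contradiction.

So $\sigma_t=0$ from some point on. The first two rows of $G_t$ then agree, and $X^\infty_{12}=1$. □

## 6. Conclusions

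The closest repair of an inexact solution can be a poor one for rounding. For nonnegative weights and solutions of value at least $Z_{SDP}$, shrinking needs only $\epsilon$ to be small. The nearest correlation matrix needs $n\epsilon$ to be small in the worst case, and it can lose the whole objective value when $\epsilon$ is of order $n^{-1/2}$. Weighting the norm by the degrees removes the dependence on $n$, and no weighting is needed for regular graphs.

We have located the point at which the guarantee vanishes only up to a constant factor. For sequential projection, we have not determined the behavior between the two ranges of Theorem 10, or whether it has a dimension-free guarantee on regular graphs. The relaxations of Max2Sat and Max3Sat in [2] have additional inequalities whose multipliers need not form a semidefinite matrix, so they would require a replacement for Theorem 2.
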